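# StableDR Linearized: Simple Proofs of Stability for Recommendation on Data Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

In recommender systems, ratings are missing not at random, and inverse propensity weighting becomes unstable when propensities are small. Li, Zheng and Wu introduced the stabilized doubly robust (SDR) estimator and derived its bias, variance, and tail bound from a Taylor expansion, the delta method, and McDiarmid's inequality with a concentrated denominator. We show that one linear identity replaces all three arguments. Nothing is divided by a random quantity, and the only exponential inequality needed is Hoeffding's lemma. The identity gives explicit remainders for the bias and variance, and it gives the tail and generalization bounds with their original constants. These two bounds implicitly require positive denominators. We show that they can fail otherwise, and we give versions that need no such condition.

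## 1 Introduction

Recommender systems learn from the ratings that users choose to give, so the observed sample differs from the target population. Inverse propensity and doubly robust estimators correct this selection bias (Schnabel et al., 2016; Wang et al., 2019), but one small estimated propensity can make them arbitrarily large. The SDR estimator of Li, Zheng and Wu (2023), hereafter LZW, avoids this by self-normalization. Their main result has four parts: double robustness, a bias formula, a variance formula, and a tail bound (their Theorems 1–4). Their appendix adds a generalization bound (Theorem 5).

The difficulty is the random denominator. For the moments, LZW expand the ratio and assert the order of the remainders. For the tail, they apply McDiarmid's inequality with constants that hold only on high-probability events, although that inequality needs constants valid on every sample. Completing this route would therefore take further work.

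We instead write the estimator as the root of a random affine function. At each fixed argument, this function is a sum of independent variables. We prove all five statements from this observation and keep their numbering. In the large-sample regime considered by LZW, a few lines give a tail bound at least as sharp as theirs. A short additional comparison recovers their exact expression at every sample size and confidence level at which its denominators are positive.

## 2 Preliminaries

### 2.1 Problem Setting

Index the user-item pairs by $k=1,\dots,n$. The observation indicators $o_k$ are independent Bernoulli variables with means $p_k$, not all zero, and $q_k=1-p_k$. The prediction errors $e_k$, imputed errors $\hat e_k$, and learned propensities $\hat p_k\in(0,1]$ are fixed. Put

$$a_k=1/\hat p_k,\qquad \delta_k=e_k-\hat e_k,\qquad \hat{\mathcal E}=\frac1n\sum_k\hat e_k,\qquad \bar\delta=\frac1n\sum_k\delta_k .$$

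The target is $\mathcal L_{ideal}=n^{-1}\sum_k e_k=\hat{\mathcal E}+\bar\delta$. Define

$$W=\sum_k a_ko_k,\qquad T=\frac1W\sum_k a_ko_k\delta_k,\qquad \mu=\sum_k a_kp_k,\qquad m=\frac1\mu\sum_k a_kp_k\delta_k .$$

When $W=0$, give $T$ any fixed value in $[\delta_{\min},\delta_{\max}]$, where $\delta_{\min}=\min_k\delta_k$ and $\delta_{\max}=\max_k\delta_k$. Thus $T$ always lies in this interval.

The SDR estimator is $\mathcal E_{SDR}=W^{-1}\sum_k a_ko_ke_k$. Under the stabilization constraint $\sum_k a_ko_k(\hat e_k-\hat{\mathcal E})=0$, it equals

$$\mathcal E=\hat{\mathcal E}+T .$$

LZW use the constraint to pass to this expression, and then take probabilities over the $o_k$ with the models held fixed. We do the same, and state the results for $\mathcal E$. Neither analysis accounts for fitting the propensities to the same sample. The choice $\hat e_k=0$ makes $\mathcal E=\mathcal E_{SDR}$ without any constraint, so the formulas in LZW's Appendix B are covered too.

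We also use

$$R=\delta_{\max}-\delta_{\min},\qquad s_k^2=(\delta_{\max}-\delta_k)^2+(\delta_k-\delta_{\min})^2,\qquad v_r=\sum_k p_kq_k(a_k/\mu)^r .$$

Hoeffding's lemma (Hoeffding, 1963) states that if $Z$ takes values in an interval of length $c$, then $\mathbb E e^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2c^2/8}$ for all real $\lambda$.

### 2.2 Related Work

**Ratio estimation.** The algebraic ingredients of our proof are classical. Turning an event about a ratio into a linear event goes back to Geary (1930) and Fieller (1932). Hartley and Ross (1954) expressed the bias of a ratio as a covariance, and Koop (1972) replaced series expansions by exact identities.

**Self-normalized importance sampling.** Agapiou et al. (2017, Theorem 2.1) bound the bias and mean squared error for bounded functions. Using the boundedness of a ratio to remove its denominator is standard in particle methods; see Dau and Chopin (2022, Proposition 11). The resulting tail bounds are centered at the ratio of the means and have different constants. Jeunen and Gupta (2026) obtain an $O(n^{-2})$ expansion of the mean squared error for i.i.d. data, using third and fourth moments and splitting on the event that the denominator is large. Our variance proof uses the same moments without the split.

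**Concentration with random denominators.** Combes (2015) extends McDiarmid's inequality to differences bounded on a high-probability set, at the cost of a changed center and extra terms. Kuzborskij et al. (2021) concentrate self-normalized estimators around their expectation through an exponential Efron–Stein inequality with a random variance proxy. We know of no earlier complete proof of LZW's exact tail bound. Our contribution is the combined elementary argument, in particular the recentering and the comparison of denominators in Appendix A.4.

## 3 Linearized Analysis of the SDR Estimator

### 3.1 Motivation

**Stability comes from the range.** Both $T$ and $\bar\delta$ lie in an interval of length $R$. The bias and every deviation are therefore at most $R$, and the variance is at most $R^2/4$, however small the propensities are.

**The range also fixes the scale.** If $R=0$, then $\mathcal E=\mathcal L_{ideal}$ and all the theorems below are trivial. Otherwise $n\ge2$, and an affine change of the $\delta_k$ gives $\delta_{\min}=0$ and $\delta_{\max}=1$. We use this normalization in Section 3.2 and in the proofs of Theorems 2–5. It gives

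$$T,m\in[0,1],\qquad s_k^2\ge\tfrac12,\qquad |\delta_k-t|\le s_k\le1\quad\text{for }t\in[0,1].$$

### 3.2 The Linear Identity

Define the centered sums

$$V=\frac1\mu\sum_k a_k(o_k-p_k),\qquad X(t)=\frac1\mu\sum_k a_k(o_k-p_k)(\delta_k-t)=X(0)-tV .$$

For every $t$ and every sample, including the empty one,

$$\boxed{(1+V)(T-t)=X(t)+m-t,}\tag{1}$$

because both sides equal $\mu^{-1}\sum_k a_ko_k(\delta_k-t)$. Note that $1+V=W/\mu\ge0$.

**Lemma 1.** *Let $\sigma^2=\sum_{k:\,0<p_k<1}(a_ks_k/\mu)^2$. Then:*

*(a) $|T-m|\le\max\{|X(0)|,|X(1)|\}$ and $\operatorname{Var}T\le\sigma^2/4$.*

*(b) $|\mathbb ET-m|\le\min\{v_2,\ 5\sigma^2/16\}$.*

*(c) For $t\in[0,1]$, $\lambda\ge0$, and either sign,*
$$\mathbb P\big(\pm(T-t)>0\big)\le\exp\{\pm\lambda(m-t)+\lambda^2\sigma^2/8\}.$$

*Proof.* We make three substitutions in (1).

**Step 1 (Take $t=T$).** We get $T-m=X(T)$, which lies between $X(0)$ and $X(1)$. Hence $\operatorname{Var}T\le\mathbb EX(0)^2+\mathbb EX(1)^2\le\sigma^2/4$.

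**Step 2 (Take $t=m$).** Taking expectations gives

$$m-\mathbb ET=\mathbb E[V(T-m)]=\mathbb E[VX(T)].\tag{2}$$

Since $VX(t)=VX(0)-tV^2$ is nonincreasing in $t$, the right side lies between the values at $t=1$ and $t=0$ of

$$\mathbb E[VX(t)]=\sum_k p_kq_k(a_k/\mu)^2(\delta_k-t).$$

This gives the bound $v_2$. For the other bound, use $p_kq_k\le\frac14$ and $\max\{\delta_k,1-\delta_k\}\le\frac54s_k^2$. The latter follows from $5z^2+5(1-z)^2-4z=(3z-2)^2+(z-1)^2$.

**Step 3 (Keep $t$ fixed).** If $\pm(T-t)>0$, then $\pm(X(t)+m-t)\ge0$. The probability is thus at most $\mathbb E e^{\pm\lambda(X(t)+m-t)}$. Apply Hoeffding's lemma to each nonconstant summand of $X(t)$, whose range has length at most $a_ks_k/\mu$. ∎

### 3.3 Theoretical Analysis of Stability

The four parts of the main result now follow (see Appendices A.1–A.4 for proofs).

**Theorem 1 (Double Robustness).** *If $\hat e_k=e_k$ for all $k$, then $\mathcal E=\mathcal L_{ideal}$. If $\hat p_k=p_k$ for all $k$, $R=O(1)$, and $W/n\to1$ in probability, then $\mathbb E\mathcal E-\mathcal L_{ideal}\to0$.*

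LZW's proof also uses the law of large numbers for $W/n$, in its stronger almost sure form.

**Theorem 2 (Bias).** *With $\operatorname{Bias}(\mathcal E)=|\mathbb E\mathcal E-\mathcal L_{ideal}|$,*

$$\Big|\operatorname{Bias}(\mathcal E)-|\bar\delta-m|\Big|\le Rv_2 .$$

**Theorem 3 (Variance).**

$$\left|\operatorname{Var}(\mathcal E)-\frac{\sum_k p_kq_k(\delta_k-m)^2/\hat p_k^2}{\big(\sum_k p_k/\hat p_k\big)^2}\right|\le R^2(13v_2^2+2v_3+4v_4).$$

The leading terms are those of LZW, and the inequalities hold for every $n$ and all propensities. LZW leave their asymptotic regime implicit. It suffices that $R=O(1)$, $n/\mu=O(1)$, and $\sum_k p_ka_k^4=O(n)$, which covers bounded errors with propensities bounded away from zero. Then $v_r=O(n^{1-r})$ for $r=2,3,4$, and the remainders are $O(n^{-1})$ and $O(n^{-2})$, as they state. Some regularity is necessary for these rates (Appendix B).

For the tail bound, fix $\eta\in(0,1)$ and put

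$$\ell=\sqrt{\tfrac12\log(4/\eta)},\qquad \mu_k=\mu-a_kp_k,\qquad \epsilon'_k=\ell\Big(\sum_{j\ne k}a_j^2\Big)^{1/2},\qquad d_k=a_k+\mu_k-\epsilon'_k,$$

$$K_0^2=\sum_k\frac{a_k^2s_k^2}{\mu^2},\qquad K^2=\sum_k\frac{a_k^2s_k^2}{d_k^2}.$$

**Theorem 4 (Tail Bound).** *(i) With probability at least $1-\eta$, we have $|\mathcal E-\mathbb E\mathcal E|\le\ell K_0$.*

*(ii) If every $d_k>0$, then with probability at least $1-\eta$,*

$$|\mathcal E-\mathbb E\mathcal E|\le\ell K=\sqrt{\frac12\log\Big(\frac4\eta\Big)\sum_k\frac{(\delta_{\max}-\delta_k)^2+(\delta_k-\delta_{\min})^2}{\{1+\hat p_k(\sum_{j\ne k}p_j/\hat p_j-\epsilon'_k)\}^2}} .$$

Part (ii) is LZW's bound. They do not state the condition $d_k>0$, but their argument uses $d_k$ as a lower bound for a denominator. Appendix B shows that the assertion is false without this condition.

Part (i) needs no condition. It already implies (ii) whenever $q_ka_k\le\epsilon'_k$ for all $k$, since then $d_k\le\mu$. This holds for all large $n$ if the learned propensities are bounded away from zero. The corresponding generalization bound is Theorem 5 in Appendix A.5.

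## 4 Conclusion

The double robustness, bias, variance, and concentration of SDR all follow from identity (1). It removes the Taylor remainder, the delta method, McDiarmid's inequality, and the high-probability events for the denominator. It also gives finite-sample remainders and a tail bound valid for all positive learned propensities.

## Appendix A: Proof of Theorems

### A.1 Proof of Theorem 1

If $\hat e_k=e_k$ for all $k$, then $T=\bar\delta=0$. If $\hat p_k=p_k$ for all $k$, then $\mu=n$ and $m=\bar\delta$, so (2) bounds the bias by $R\,\mathbb E|V|$. Since $\mathbb EV=0$, we have $\mathbb E|V|=2\,\mathbb E\max\{-V,0\}$. This tends to zero because $V\ge-1$ and $V\to0$ in probability. ∎

### A.2 Proof of Theorem 2

The bias is $|\mathbb ET-\bar\delta|$. Apply Lemma 1(b) and the triangle inequality. ∎

### A.3 Proof of Theorem 3

Put $Y=T-m$ and $U=X(m)$. The leading term in the theorem is $\mathbb EU^2$. By (1), $U=(1+V)Y$, and substitution verifies

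$$Y^2=U^2-2U^2V+V^2Y(Y+2U).$$

Each of $U,V,X(0),X(1)$ has the form $\sum_k b_k(o_k-p_k)$ with $|b_k|\le a_k/\mu$. By independence, $|\mathbb EU^2V|\le v_3$, and each of the four has fourth moment at most $Q=3v_2^2+v_4$. Lemma 1(a) gives $\mathbb EY^4\le2Q$. Hölder's inequality now yields

$$|\mathbb EY^2-\mathbb EU^2|\le2v_3+(2^{1/2}+2^{5/4})Q\le2v_3+4Q .$$

Finally, $\operatorname{Var}T=\mathbb EY^2-(\mathbb EY)^2$, and $(\mathbb EY)^2\le v_2^2$ by Lemma 1(b). ∎

### A.4 Proof of Theorem 4

Note that $\eta=4e^{-2\ell^2}$ and $\ell^2>\log2$.

**Step 1 (Recenter).** Let $x=\ell K_0$. We may assume $x<1$, since $|T-\mathbb ET|\le1$. Apply Lemma 1(c), with $\sigma\le K_0$, at $t=\mathbb ET\pm x$ and $\lambda=4x/K_0^2$. A threshold outside $[0,1]$ contributes probability zero. Adding the two bounds gives

$$\mathbb P(|T-\mathbb ET|>x)\le2e^{-2\ell^2}\cosh\big(\lambda(\mathbb ET-m)\big)\le2e^{-2\ell^2}\cosh(5/4)<\eta ,$$

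by Lemma 1(b) and $\cosh(5/4)<2$. This proves (i). The next two steps serve only to match the denominators in (ii).

**Step 2 (Condition on one indicator).** Fix $j$ with $\mu_j>0$. We claim that (i) also holds with $K_0$ replaced by $K_j$, where

$$K_j^2=\frac{a_j^2s_j^2}{(a_j+\mu_j)^2}+\sum_{k\ne j}\frac{a_k^2s_k^2}{\mu_j^2}.$$

Conditioning on $o_j$ gives the same model with $p_j$ replaced by $o_j$. In that model, $\sigma^2$ is at most the sum over $k\ne j$ above, and $m$ becomes

$$M=m_j+o_j\frac{a_j(\delta_j-m_j)}{a_j+\mu_j},\qquad m_j=\frac1{\mu_j}\sum_{k\ne j}a_kp_k\delta_k\in[0,1].$$

The two values of $M$ differ by at most $a_js_j/(a_j+\mu_j)$. Average Lemma 1(b) and (c) over $o_j$, applying Hoeffding's lemma to $M$. This gives

$$|\mathbb ET-\mathbb EM|\le\tfrac5{16}K_j^2,\qquad \mathbb P\big(\pm(T-t)>0\big)\le\exp\{\pm\lambda(\mathbb EM-t)+\lambda^2K_j^2/8\}.$$

Step 1 now applies with $(\mathbb EM,K_j)$ in place of $(m,K_0)$.

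**Step 3 (Compare denominators).** By definition,

$$d_k\le\mu+q_ka_k-\ell a_j\qquad(j\ne k).\tag{3}$$

Suppose some $j$ satisfies $d_k\le\mu_j$ for all $k\ne j$. Then $\mu_j>0$. Since also $d_j\le a_j+\mu_j$, we have $K_j\le K$, and Step 2 proves (ii).

Otherwise, every $j$ has some $k\ne j$ with $d_k>\mu-a_jp_j$. By (3), $a_k>(\ell-p_j)a_j$. Using (3) with the indices exchanged, we obtain

$$d_j\le\mu+(1-\ell)(\ell+q_j)a_j\qquad\text{for every }j.\tag{4}$$

If $\ell\ge1$, this gives $K_0\le K$, and (i) proves (ii).

If $\ell<1$, so that $\eta>0.54$, Chebyshev's inequality suffices. We first check that $\operatorname{Var}T\le0.53K^2$.

- If some $a_j>d_j$, then $K^2>1/2$, while $\operatorname{Var}T\le1/4$.
- If all $a_j\le d_j$, then (4) gives $d_j\le\mu+(1-\ell^2)d_j$, that is, $\ell^2d_j\le\mu$. By Lemma 1(a), $\operatorname{Var}T\le K_0^2/4\le K^2/(4\ell^4)<0.53K^2$.

The function $4ze^{-2z}$ decreases for $z\ge1/2$, so $\eta\ell^2\ge4e^{-2}>0.53$. Hence $\mathbb P(|T-\mathbb ET|>\ell K)\le0.53/\ell^2<\eta$. ∎

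### A.5 Generalization Bound

Let $\mathcal H$ be a finite class of prediction models. A superscript $h$ denotes a quantity computed from the errors and imputed errors of $h\in\mathcal H$. The $d_k$ are as in Theorem 4.

**Theorem 5 (Generalization Bound).** *With probability at least $1-\eta$, all $h\in\mathcal H$ satisfy*

$$\mathcal L_{ideal}^h\le\mathcal E^h+|\bar\delta^h-m^h|+B^h ,$$

*for either of the following choices:*

*(i) $B^h=K_0^h\sqrt{\frac12\log(|\mathcal H|/\eta)}$;*

*(ii) $B^h=K^h\sqrt{\frac12\log(4|\mathcal H|/\eta)}$, provided every $d_k>0$.*

Replacing $B^h$ in (ii) by its maximum over $\mathcal H$ gives LZW's statement. Their derivation drops the remainder in Theorem 2, so we argue directly around $m$. As before, (i) implies (ii) unless some $q_ka_k>\epsilon'_k$. The longer argument for (ii) is needed only in that case.

*Proof.* We have $\mathcal L_{ideal}-\mathcal E=(\bar\delta-m)+(m-T)$. By a union bound, it suffices to prove $\mathbb P(T<m-B)\le\eta/|\mathcal H|$ for one model. Put $t=m-B$ and $A=\{T<t\}$. We may assume $\mathbb P(A)>0$, so $t\in(0,1]$ and $B<1$. Part (i) is then Lemma 1(c) with $\lambda=4B/K_0^2$.

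For (ii), write $B=LK$, where $L\ge\ell$. We must show that $\mathbb P(A)\le4e^{-2L^2}$. Set

$$y_k=a_k(\delta_k-t)/\mu,\qquad \kappa_k=a_ks_k/d_k,\qquad \rho_k=\max\{1,d_k/\mu\}.$$

Then $|y_k|\le\rho_k\kappa_k$. By (1), the sum $\sum_k o_ky_k$ has mean $B$ and is nonpositive on $A$.

We first bound $\rho_j$. From $\kappa_k\le K<1/\ell$ we get $a_k<2d_k$, so $a_k-d_k<\ell^2a_k$. For $k\ne j$, (3) therefore gives $a_j-\ell a_k\le\mu/\ell$. With the indices exchanged, (3) gives $d_j-\mu\le q_j(a_j-\ell a_k)$. Since $1/\ell<1.21$,

$$\rho_j-1\le q_j\min\{a_j/\mu,\ 1.21\}.\tag{5}$$

Below we use $pq\le1/4$, $pq^2\le4/27$, and $pq^3\le27/256$, for $p\in[0,1]$ and $q=1-p$.

*Case $L<1$.* By (5), $p_kq_k\rho_k^2<0.8$, so $\sum_k o_ky_k$ has variance at most $0.8K^2$. Cantelli's inequality states that $\mathbb P(Z\le\mathbb EZ-B)\le\operatorname{Var}Z/(\operatorname{Var}Z+B^2)$ for $B>0$. It gives

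$$\mathbb P(A)\le\frac{0.8}{0.8+\log2}<4e^{-2}<4e^{-2L^2}.$$

*Case $L\ge1$.* Let $u_k=p_k-\mathbb E[o_k\mid A]$. Jensen's inequality on $A$ and Hoeffding's lemma give

$$\mathbb P(A)\,e^{4\|u\|_2^2}\le\mathbb E\,e^{4\sum_k u_k(p_k-o_k)}\le e^{2\|u\|_2^2}.$$

Thus $\mathbb P(A)\le e^{-2\|u\|_2^2}$. This is the standard level-1, or Chang, inequality; see Impagliazzo et al. (2012).

Next, $B\ge\kappa_k$ gives

$$t-\delta_k\le s_k-\kappa_k=s_k(d_k-a_k)/d_k\le s_k\mu/d_k .$$

Hence $-\kappa_k\le y_k\le\rho_k\kappa_k$. Averaging $\sum_k o_ky_k\le0$ over $A$ yields

$$LK\le\sum_k u_ky_k\le\sum_{u_k<0}|u_k|\kappa_k+\sum_{u_k\ge0}u_k\rho_k\kappa_k .$$

Apply Cauchy–Schwarz, and then use $u_k\le p_k$ and (5):

$$L^2-\|u\|_2^2\le\sum_k p_k^2(\rho_k^2-1)\le\sum_k\frac{a_kp_k}{\mu}\,p_kq_k(2+1.21q_k)\le\frac12+1.21\cdot\frac4{27}<\log2 .$$

Therefore $\mathbb P(A)\le4e^{-2L^2}$. ∎

## Appendix B: Further Analysis of the Conditions

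In both examples $\hat e_k=0$, so the stabilization constraint holds on every sample. Each pair is described by its triple $(\delta_k,a_k,p_k)$.

**The rates need regularity.** Take one pair $(1,n-1,1/4)$ and $n-1$ pairs $(0,1,1)$. Then $T=o_1/2$, so $\mathbb ET=1/8$, whereas $m=1/5$ and $\bar\delta=1/n$. The variance is $3/64$, whereas the leading term in Theorem 3 is $(3/16)(4/5)^4$. Neither remainder tends to zero.

**Positivity of the denominators cannot be dropped.** Let $\eta=10^{-4}$, and take

- one pair $(1,1,1)$ and one pair $(0,99,10^{-3})$;
- $N$ pairs $(1/2,N,N^{-3})$ and $N^2$ pairs $(1,1,N^{-3})$.

As $N\to\infty$, the probability of observing any pair on the second line tends to zero. In the limit, $T=0.01$ with probability $10^{-3}$, and $T=1$ otherwise. Also $\mathbb ET\to0.99901$, $m\to1/1.099$, and $\bar\delta\to1$.

Uniformly in $k$, we have $d_k=-(1+o(1))\,\ell N^{3/2}$. Since $\sum_k a_k^2s_k^2=(1+o(1))N^3/2$, it follows that $\ell K\to1/\sqrt2<0.71$.

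For large $N$, the event $T=0.01$ has probability greater than $\eta$. On this event, $|T-\mathbb ET|>0.98$ and $\bar\delta-T-|\bar\delta-m|>0.89$. So the bounds in Theorem 4(ii) and Theorem 5(ii), the latter with $|\mathcal H|=1$, both fail if the condition $d_k>0$ is removed. Part (i) of each theorem still applies.
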